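# A Short Proof of the Learning Rates for Regularized Regression with p-loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof, from first principles, of the main theorem of Sheng, Yu, Ye and Han on norm regularized regression with $p$-loss and sample dependent hypothesis spaces. It rests on one first order equation and one exchange of two observations. It treats all $p>1$ at once and yields a slightly stronger bound with an explicit constant. For coefficient regularization, we show that the published bound needs a different power of the kernel bound, and we prove the corrected estimate.

**Key–Words:** Regularized regression, $p$-loss, learning rates, sample dependent hypothesis spaces, exchangeable pairs.

## 1 Introduction

Least square regularization in sample dependent hypothesis spaces has a well developed error analysis (see, e.g., [10, 12]). Sheng, Yu, Ye and Han [8] gave learning rates for the loss $|t|^p$, assuming only a $p$-th moment of the output. Our purpose is to reach their main estimate by a simpler route.

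Let $X$ be a compact metric space, $Z=X\times\mathbb R$, and $\rho$ a Borel probability distribution on $Z$ with marginal $\rho_X$. Fix $p>1$ and $\lambda>0$, and put
$$q=\frac p{p-1},\qquad q^*=\min\Big(\frac12,\frac1p\Big).$$
We always assume $|\rho|_p=\int_Z|y|^p\,d\rho<\infty$. The sample points $z_i=(x_i,y_i)$, $1\le i\le m$, are independent with distribution $\rho$. We write $Pv=\int_Zv\,d\rho$ and $P_mv=\frac1m\sum_iv(z_i)$. Let $f_\rho$ minimize the risk $\mathcal E(f)=P|y-f(x)|^p$ over all measurable functions. The error to be estimated is
$$\Delta(f)=\mathcal E(f)^{1/p}-\mathcal E(f_\rho)^{1/p}.$$

Let $K$ be a Mercer kernel on $X$, $k=\sup|K|$ and $K_x=K(x,\cdot)$. Its reproducing kernel Hilbert space $\mathcal H_K$, with norm $\|\cdot\|$, is separable and satisfies $f(x)=\langle f,K_x\rangle$. Thus $|f(x)|\le\sqrt k\,\|f\|$, and Minkowski's inequality gives
$$\mathcal E(f)^{1/p}\le\mathcal E(g)^{1/p}+\sqrt k\,\|f-g\|,\qquad f,g\in\mathcal H_K.\tag{1}$$
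For an integrable function $v$ on $Z$, define two elements of $\mathcal H_K$ by
$$Lv=\int_Zv(x,y)K_x\,d\rho,\qquad Tv=\frac1m\sum_{i=1}^mv(z_i)K_{x_i}.$$
Then $\langle Lv,f\rangle=P(vf)$ and $\langle Tv,f\rangle=P_m(vf)$. On functions of $x$ alone, $L$ is the usual integral operator.

For $\alpha\in\mathbb R^m$ set $f_\alpha=\sum_i\alpha_iK_{x_i}$. The norm regularized estimator $f_z$ and the coefficient regularized estimator $f_z^*$ are the functions $f_\alpha$ that minimize, respectively,
$$P_m|y-f_\alpha(x)|^p+\lambda\|f_\alpha\|^2\tag{2}$$
and
$$P_m|y-f_\alpha(x)|^p+\lambda m\sum_i\alpha_i^2.\tag{3}$$
In [8] the approximation errors are measured by the sample dependent $K$-functionals
$$\begin{aligned}\mathcal K&=\inf_\alpha\big(\mathcal E(f_\alpha)+\lambda\|f_\alpha\|^2\big)^{1/p}-\mathcal E(f_\rho)^{1/p},\\ \mathcal K^*&=\inf_\alpha\Big(\mathcal E(f_\alpha)+\lambda m\sum_i\alpha_i^2\Big)^{1/p}-\mathcal E(f_\rho)^{1/p}.\end{aligned}$$
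We also use their deterministic counterparts
$$\begin{aligned}D&=\inf_{f\in\mathcal H_K}\big(\mathcal E(f)+\lambda\|f\|^2\big)^{1/p}-\mathcal E(f_\rho)^{1/p},\\ D^*&=\inf_{a\in L^2(\rho_X)}\big(\mathcal E(La)+\lambda Pa^2\big)^{1/p}-\mathcal E(f_\rho)^{1/p}.\end{aligned}$$

The analysis in [8] compares each estimator with a minimizer of the regularized risk over the span of $K_{x_1},\dots,K_{x_m}$, and then quotes an inequality for independent vectors from [3]. That minimizer depends on all the $x_i$. Hence the summands in [8, Lemmas 8 and 9] need not be independent, and this step needs repair.

The closest earlier work is that of Christmann and Steinwart [3]. The shortest valid derivation of the main theorem that we know from the literature combines the representer theorem with two results of that paper:

- The first is a stability theorem [3, Theorem 10], which goes back to Zhang [13] and De Vito et al. [4] and rests on subdifferential calculus.
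- The second is the inequality just mentioned. It is proved by symmetrization, Rademacher type and Kahane's inequality, separately for $q\le2$ and $q>2$. It can also be deduced from the scalar inequalities of von Bahr–Esseen [1] and Marcinkiewicz–Zygmund by the transfer principle in [7].

From [3] we keep the idea of comparing $f_z$ with a minimizer that does not depend on the sample, but we use none of these results. One first order equation (Lemma 5) gives both representation and stability. One exchange of two observations (Lemma 6) gives the probability estimate for every $p$. The exchange is Chatterjee's method [2, Theorem 1.5], used there for even moments of real variables and in [6] for matrices. The two lemmas are known in substance. Our contribution to the main theorem is the short and complete argument.

The main theorem concerns algorithm (2).

**Theorem 1** *For every $0<\delta<1$, with confidence $1-\delta$,*
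$$\Delta(f_z)\le4q\Big(\frac{|\rho|_p}{\delta}\Big)^{\frac{p-1}p}\frac{kp}{\lambda m^{q^*}}+D.\tag{4}$$

Every $f_\alpha$ lies in $\mathcal H_K$, so $0\le D\le\mathcal K$ for every sample, and $D\le E(\mathcal K)/\delta$. Therefore (4) contains [8, Theorem 1], with $c_p=(4q)^q$. It also raises the confidence from $1-2\delta$ to $1-\delta$ and removes the factor $1/\delta$ from the approximation error.

For algorithm (3) we have the following companion.

**Theorem 2** *There is a constant $C_p$, depending only on $p$, such that for every $0<\delta<1$, with confidence $1-\delta$,*
$$\Delta(f_z^*)\le C_p\Big(\frac{|\rho|_p}{\delta}\Big)^{\frac{p-1}p}\frac{k^2}{\lambda m^{q^*}}+\min\big(D^*,E(\mathcal K^*)\big).\tag{5}$$

Theorems 2 and 4 of [8] are printed with $k$ in place of $k^2$, although $k^2$ appears in formula (55) there. The square is necessary. Let $X$ be one point, $K\equiv k$, $\lambda=k^2$, $m=1$, and $y=\pm1$ with equal probabilities. Then $f_\rho=0$ and $\mathcal K^*=0$, while $f_z^*$ is the constant $c\ne0$ minimizing $|y_1-c|^p+c^2$. So $\Delta(f_z^*)$ is a positive number independent of $k$ and of the sample, whereas the printed bounds tend to $0$ as $k\to\infty$.

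When $f_\rho$ is in the range of $L$, both estimates become explicit.

**Theorem 3** *If $f_\rho=L\varphi$ with $\varphi\in L^2(\rho_X)$, then (4) holds with its last term replaced by $(\lambda\nu)^{1/p}$, where $\nu=\int_X\varphi(x)^2K(x,x)\,d\rho_X$.*

**Theorem 4** *Under the same assumption, (5) holds with its last term replaced by $(\lambda\|\varphi\|_{L^2(\rho_X)}^2)^{1/p}$.*

Theorem 3 contains [8, Theorem 3]. Theorem 4 is the corrected form of [8, Theorem 4], with the norm of $\varphi$ squared in agreement with formulas (60) and (63) there. In both cases the choice $\lambda=m^{-pq^*/(p+1)}$ gives the rate $m^{-q^*/(p+1)}$.

The whole proof of Theorem 1 consists of Section 2 and the first argument of Section 3, and our claim of simplicity concerns this proof. The repair of Theorem 2 is longer, and it alone quotes results on empirical processes.

## 2 Some lemmas

Let $\psi(t)=p|t|^{p-1}\operatorname{sgn}t$. This is the derivative of $|t|^p$, and it is increasing.

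**Lemma 5** *Let $x\mapsto\Phi_x$ be a continuous map from $X$ into a Hilbert space, and let $\gamma$ be a distribution on $Z$ with $|\gamma|_p<\infty$. Then*
$$F(w)=\int_Z|y-\langle w,\Phi_x\rangle|^p\,d\gamma+\lambda\|w\|^2$$
*has a unique minimizer $w$, and*
$$2\lambda w=\int_Z\psi\big(y-\langle w,\Phi_x\rangle\big)\Phi_x\,d\gamma.\tag{6}$$

**Proof.** Convexity of $|t|^p$ and the parallelogram law give
$$\tfrac\lambda4\|w-w'\|^2\le\tfrac12\big(F(w)+F(w')\big)-\inf F.$$
So minimizing sequences are Cauchy, and the continuous function $F$ has exactly one minimizer. Differentiating $F(w+tv)$ at $t=0$, for each $v$, gives (6). We may differentiate under the integral because, for $|t|\le1$, the derivative of the integrand is bounded by a constant times $(1+|y|)^{p-1}$. □

For a random vector $\xi$ we write $\|\xi\|_q=(E\|\xi\|^q)^{1/q}$. In the next lemma $q>1$ is arbitrary.

**Lemma 6** *Let $\xi_1,\dots,\xi_m$ be independent copies of a random vector $\xi$ in a separable Hilbert space, with $\|\xi\|_q<\infty$. Put $s=\min(2,q)$. Then*
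$$\Big\|\frac1m\sum_{i=1}^m\xi_i-E\xi\Big\|_q\le\frac{8q\,\|\xi\|_q}{m^{1-1/s}}.\tag{7}$$

**Proof.** Let $\Psi(v)=\|v\|^{q-2}v$, with $\Psi(0)=0$. For all vectors $a,b$,
$$\langle a-b,\Psi(a)-\Psi(b)\rangle\le8q\,\Big\|\frac{a-b}2\Big\|^s\max(\|a\|,\|b\|)^{q-s}.\tag{8}$$
To see this, assume by symmetry and homogeneity that $\|a\|=1$ and $\|b\|=t\le1$. Both $t$ and $t^{q-1}$ lie in $[t^q,1]$, so
$$\|b-\Psi(b)\|=|t-t^{q-1}|\le1-t^q\le q(1-t)\le q\|a-b\|.$$
As $\Psi(a)=a$, the left side of (8) is at most $2q\|a-b\|^2$. Since $\|a-b\|\le2$ and $s\le2$, (8) follows.

Let $S=\sum_{i=1}^m(\xi_i-E\xi)$. Take one more independent copy $\xi_0$, and put $S'=S-\xi_1+\xi_0$. Then
$$E\|S\|^q=m\,E\langle\xi_1-\xi_0,\Psi(S)\rangle=\frac m2\,E\langle S-S',\Psi(S)-\Psi(S')\rangle.$$
The first equality holds because the $m$ summands contribute equally to $E\langle S,\Psi(S)\rangle$ and $\xi_0$ is independent of $S$. The second comes from exchanging $\xi_0$ and $\xi_1$.

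We have $\|(S-S')/2\|_q\le\|\xi\|_q$ and $E\max(\|S\|,\|S'\|)^q\le2E\|S\|^q$. So (8) and Hölder's inequality give
$$\|S\|_q^q\le8qm\,\|\xi\|_q^s\,\|S\|_q^{q-s}.$$
Hence $\|S\|_q\le(8qm)^{1/s}\|\xi\|_q$, which implies (7). □

## 3 Proofs of the results

From now on $q=p/(p-1)$ again, so the exponent $1-1/s$ in (7) equals $q^*$.

**Proof of Theorem 1.** Apply Lemma 5 in $\mathcal H_K$ with $\Phi_x=K_x$. Let $g$ be the minimizer for $\rho$. By (6), the minimizer for the empirical distribution is a combination of the $K_{x_i}$, so it is $f_z$. With $u=\psi(y-g(x))$ and $\hat u=\psi(y-f_z(x))$, equation (6) reads
$$2\lambda g=Lu,\qquad2\lambda f_z=T\hat u.$$
Put $h=f_z-g$. Since $\psi$ is increasing, $(\hat u-u)h\le0$ pointwise. Therefore
$$2\lambda\|h\|^2=P_m(\hat uh)-P(uh)\le P_m(uh)-P(uh)\le\|Tu-Lu\|\,\|h\|.\tag{9}$$
The function $u$ does not depend on the sample, and $P|u|^q=p^q\mathcal E(g)\le p^q|\rho|_p$ by comparison of $g$ with $0$. Lemma 6 for $\xi=uK_x$ and Markov's inequality now show that, with confidence $1-\delta$,
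$$\|h\|\le\frac{\|Tu-Lu\|}{2\lambda}\le\frac{4qp\sqrt k}{\lambda m^{q^*}}\Big(\frac{|\rho|_p}\delta\Big)^{1/q}.$$
Finally, (1) gives $\Delta(f_z)\le\Delta(g)+\sqrt k\,\|h\|\le D+\sqrt k\,\|h\|$. This proves (4). □

For algorithm (3) we need the following standard combination of symmetrization and contraction. Applying it on a ball located by strong convexity is a familiar device (see, e.g., [9]).

**Proposition 7** ([11, Lemma 2.3.1], [5, Theorem 4.12]) *Let $V$ be a set of continuous functions $X\to[-R,R]$. Let $\phi:Z\times[-R,R]\to\mathbb R$ be measurable, with $\phi(z,0)=0$ and $|\phi(z,t)-\phi(z,t')|\le\Lambda(z)|t-t'|$, where $0<\Lambda\in L^q(\rho)$. If $\sigma_1,\dots,\sigma_m$ are independent uniform signs, independent of the sample, then*
$$\Big\|\sup_{v\in V}\big|(P-P_m)\phi(z,v(x))\big|\Big\|_q\le4\,\Big\|\sup_{v\in V}\Big|\frac1m\sum_{i=1}^m\sigma_i\Lambda(z_i)v(x_i)\Big|\Big\|_q.$$

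**Proof of Theorem 2.** The cases $k=0$ and $|\rho|_p=0$ are trivial. Otherwise divide $K$ by $k$, $y$ by $|\rho|_p^{1/p}$, and $\lambda$ by $k^2|\rho|_p^{1-2/p}$. This divides both sides of (5) by $|\rho|_p^{1/p}$, so we may assume $k=|\rho|_p=1$. Below, $C$ denotes constants depending only on $p$, and
$$\theta=\delta^{-1/q}m^{-q^*},\qquad\varepsilon=\theta/\lambda.$$

*Step 1: the first order equations.* Apply Lemma 5 in $L^2(\rho_X)$ with $\Phi_x=K_x$. It gives a minimizer $a$ of $\mathcal E(La)+\lambda Pa^2$, with minimum value $J\le1$. Put $g=La$, $r=y-g(x)$ and $u=\psi(r)$. By (6) we may take $a=Lu/(2\lambda)\in\mathcal H_K$.

Similarly, differentiating (3) gives $f_z^*=Tb$, where $b=T\hat u/(2\lambda)$ and $\hat u=\psi(y-f_z^*(x))$. Comparison with $\alpha=0$ shows $P_m|y-f_z^*(x)|^p\le P_m|y|^p$. Hence, by Hölder's inequality,
$$\|a\|\le\frac{pJ^{1/q}}{2\lambda},\qquad\|b\|\le\frac{p\,(P_m|y|^p)^{1/q}}{2\lambda}.\tag{10}$$

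Set
$$d=b-a,\qquad e=Ta-La,\qquad w=\frac{Tu-Lu}{2\lambda},\qquad h=f_z^*-g=Td+e.$$
As in (9), monotonicity of $\psi$ gives $2\lambda\langle d-w,h\rangle=P_m((\hat u-u)h)\le0$. Thus
$$\|h-e\|^2=\|Td\|^2\le P_md^2=\langle d,h-e\rangle\le\|w\|\|h\|+\|d\|\|e\|,$$
and consequently
$$\|h\|\le\|w\|+2\|e\|+\sqrt{\|d\|\|e\|}.\tag{11}$$

*Step 2: a ball containing $h$.* By Lemma 6 and (10), $\|w\|_q+\|e\|_q\le C\lambda^{-1}m^{-q^*}$. Replacing $x_1$ by an independent copy changes $e$ by at most $C/(\lambda m)$ and makes it independent of $y_1$. So (10) and the symmetry of the sample give
$$E(\|d\|\|e\|)^q\le C\lambda^{-q}E\big[(1+|y_1|^p)\|e\|^q\big]\le C(\lambda^{-2}m^{-q^*})^q.$$
By Markov's inequality and (11), with confidence $1-\delta/2$,
$$\|e\|\le C\varepsilon,\qquad\|h\|\le C(\theta+\sqrt\theta)/\lambda.\tag{12}$$

*Step 3: the risk.* We show that, with confidence $1-\delta$,
$$\mathcal E(f_z^*)^{1/p}\le J^{1/p}+C\varepsilon.\tag{13}$$
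For $\theta\ge1$ this follows from (1) and (12), so let $\theta<1$. On the event (12), both $h$ and $e$ lie in the deterministic ball $V=\{v\in\mathcal H_K:\|v\|\le R\}$, where $R=C\sqrt\theta/\lambda$. Put
$$U=\sup_{v\in V}\big|(P-P_m)(|r-v|^p-|r|^p)\big|.$$
Proposition 7 applies with $\Lambda=p2^{p-1}(|r|^{p-1}+R^{p-1})$ and yields
$$\|U\|_q\le4R\,\Big\|\frac1m\sum_i\sigma_i\Lambda(z_i)K_{x_i}\Big\|_q\le C\big(RJ^{1/q}m^{-q^*}+R^pm^{-1/2}\big).$$
Here we used Lemma 6 with exponent $q$ for the first part of $\Lambda$, and with exponent $\max(2,q)$ for the second.

We have $\delta^{-1/q}m^{-1/2}\le\theta^{p/2}$. Indeed, for $p\le2$ the left side is $\theta<1$, and for $p\ge2$ the right side is $\delta^{-p/(2q)}m^{-1/2}$. Also $R\theta\le R\sqrt\theta=C\varepsilon$. Markov's inequality therefore gives, with confidence $1-\delta/2$,
$$U\le C(J^{1/q}\varepsilon+\varepsilon^p).\tag{14}$$

Comparing the minimizer of (3) with the coefficients $\alpha_i=a(x_i)/m$ shows
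$$P_m|r-h|^p\le P_m|r-e|^p+\lambda P_ma^2.$$
Moreover $P_ma^2=Pa^2+\langle a,e\rangle$. When (12) and (14) both hold, (1) and (10) thus give
$$\mathcal E(f_z^*)\le\mathcal E(g+e)+\lambda Pa^2+\lambda\langle a,e\rangle+2U\le J+C(J^{1/q}\varepsilon+\varepsilon^p).$$
This implies (13), since $(A+B)^p\ge A^p+\frac12(A^{p-1}B+B^p)$ for $A,B\ge0$. In other words, $\Delta(f_z^*)\le D^*+C\varepsilon$.

*Step 4: comparison with $\mathcal K^*$.* For every $\alpha$, convexity gives
$$\mathcal E(f_\alpha)\ge\mathcal E(g)-P\big(u(f_\alpha-g)\big)=\mathcal E(g)+2\lambda Pa^2-2\lambda\sum_i\alpha_ia(x_i).$$
Since $2\sum_i\alpha_ia(x_i)\le m\sum_i\alpha_i^2+P_ma^2$, we obtain from (10)
$$\mathcal E(f_\alpha)+\lambda m\sum_i\alpha_i^2\ge J-\lambda\langle a,e\rangle\ge J-\tfrac p2J^{1/q}\|e\|.$$
Let $I$ be the infimum of the left side. Then $J^{1/p}\le I^{1/p}+\frac p2\|e\|$. This is clear if $I\ge J$, and otherwise it follows from $I\le J^{1/q}I^{1/p}$. Taking expectations gives $D^*\le E(\mathcal K^*)+C\varepsilon$. Together with Step 3, this proves (5). □

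**Proof of Theorems 3 and 4.** Jensen's inequality gives $\|f_\rho\|^2=\|L\varphi\|^2\le\nu$. Take $f=f_\rho$ in the definition of $D$ and $a=\varphi$ in that of $D^*$. Since $t^{1/p}$ is subadditive,
$$D\le(\lambda\nu)^{1/p},\qquad D^*\le\big(\lambda\|\varphi\|^2_{L^2(\rho_X)}\big)^{1/p}.$$
Substituting these bounds in (4) and (5) completes the proof. □
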